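# Trading Negations for Nogoods in Answer Set Optimization Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization rewriting replaces the objective of an answer set program by an equivalent weighted sum of auxiliary literals. Bomanson and Janhunen do this with negation-free encodings of comparator networks. For unit weights, they show that the number of nogoods needed to enforce a bound drops from exponential to linear. We study how far any such method can go on heterogeneous weights. We allow every rewriting that is defined by a stratified program, preserves the objective value on all inputs, and is fixed before the bound is known. We count the nogoods over its terms that the hardest bound requires. For each fixed $\varepsilon>0$, we give explicit objectives on $n$ atoms, with weights of about $L\ge n^{1-\varepsilon}$ bits, that obey the following trade-off. With $n^c$ terms, for fixed $c\ge4$, and $r$ negated atoms, the optimal number of nogoods is $2^{\Theta(L(1-r/\log_2 n))}$ whenever $r\le\log_2 n-O(1)$. It is $\Theta(L/\log n)$ once $r\ge\log_2 n+O(1)$. The lower bounds allow any number of rules, and the upper bounds use polynomially many.

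**Keywords:** answer set programming, optimization rewriting, negation, number system, lower bound

## 1 Introduction

In answer set programming (ASP), an optimization problem consists of a logic program and a weighted sum of literals to be minimized. A branch-and-bound solver proves optimality by imposing a bound on the sum and showing that no answer set survives. The bound is enforced by a propagator, which explains each violation by a nogood over the terms of the sum. The number of nogoods required depends on how the sum is written, and *optimization rewriting* seeks a better way of writing it (Bomanson et al. 2016).

Bomanson and Janhunen (2020) attach a comparator network to the objective, encode it by negation-free rules, and move the weights onto its wires. For the task of choosing at least $k$ of $n$ atoms with unit weights, a sorting network reduces the number of propagator calls from $\binom nk$ to at most $n-k+1$. They identify heterogeneous weights as the harder case and evaluate it experimentally.

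In their Section 4.4, they also suggest viewing a rewritten objective as a *number system*. Such a system should be unambiguous, and ideally each bound should be expressible by one nogood. Unary notation has both properties, but it is too long for large weights. Binary notation is short and unambiguous, but its digits are computed with negation. This raises the question of whether a better negation-free design can be both short and nearly unambiguous. Such a design might split weights, reuse wires, or replace comparators by arbitrary monotone circuits.

In this paper, we show that no such design works for all objectives, and we determine how much negation is needed on a hard family. The objectives in the family have $n$ atoms and weights of about $L$ bits, where $L=n^{s/(s+3)}$ for any fixed integer $s\ge1$. For a budget of $n^c$ terms, with $c\ge4$ fixed, the results are as follows.

| Number $r$ of negated atoms | Nogoods for the hardest bound under the best rewriting |
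|---|---|
| $r=0$ | $2^{\Theta(L)}$ |
| $0\le r\le\log n-O(1)$ | $2^{\Theta(L(1-r/\log n))}$ |
| $r\ge\log n+O(1)$ | $\Theta(L/\log n)$ |

Thus a constant number of additional negated atoms separates $2^{\Omega(L/\log n)}$ nogoods from fewer than $n$. Theorem 3 gives the trade-off for budgets of up to $2^{n^{1/(2s+6)}}$ terms. The exponential lower bounds hold because some objective value has exponentially many representations. The upper bounds come from sorting networks that pass on carries in batches.

Like the comparator network technique, our rewritings must be correct on all inputs and independent of the bound. The lower bounds then apply to every propagator that explains violations by nogoods over the rewritten terms. The upper bounds assert that small sets of nogoods exist, and they do not bound the running time of a solver.

The article proceeds as follows. Section 2 defines rewritings and relates negation to monotonicity. Section 3 proves the lower bound on ambiguity. Section 4 gives the construction and derives the trade-off. Related work is discussed in Section 5, and Section 6 concludes.

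## 2 Preliminaries

Logarithms and the Shannon entropy $H$ are to base 2 unless stated otherwise. The *distance* between two probability distributions is their total variation distance. Vectors are compared componentwise.

### 2.1 Rewritings as Number Systems

An *objective* is a sum $e=w_1x_1+\dots+w_nx_n$ of *input atoms* with positive integer weights. An *input* is a vector $x\in\{0,1\}^n$.

A normal program is *stratified* if its atoms can be given levels so that, in every rule, positive body atoms have at most the level of the head and negated body atoms have a smaller level. Such a program has exactly one answer set, which is obtained by taking least models level by level.

**Definition 1.** A *rewriting* $R$ of $e$ consists of a stratified program $\Pi$, with no input atom in a head, and an expression
$$e'=u_0+u_1l_1+\dots+u_ml_m .$$
The *terms* $l_t$ are default literals, $u_0$ is real, and $u_1,\dots,u_m$ are positive reals. For every input $x$, the answer set $M_x$ of $\Pi$ together with the true atoms of $x$ as facts must satisfy $e'(M_x)=e(x)$.

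An atom is *negated* if it occurs under `not` in $\Pi$ or in $e'$. The *numeral* $R(x)\in\{0,1\}^m$ lists the truth values of the terms in $M_x$. The *ambiguity* of $R$ is
$$\operatorname{amb}(R)=\max_v\,\bigl|\{R(x): e(x)=v\}\bigr| .$$

A negative weight can be expressed by a positive weight on the complementary literal and a change of $u_0$. The rewritings in Theorem 3 of Bomanson and Janhunen (2020) have no negated atoms, whichever network and decomposition are used.

**Example 1.** Let $e=x_1+x_2+2x_3$. A comparator defines $c=x_1\wedge x_2$ and $o=x_1\vee x_2$, giving the negation-free rewriting $o+c+2x_3$. The value 2 has the two numerals $(1,1,0)$ and $(0,0,1)$.

Now treat $c$ as a carry. Add the rule `p :- o, not c.` and a second comparator with $c'=c\wedge x_3$ and $o'=c\vee x_3$. The rewriting $p+2o'+2c'$ has one negated atom and ambiguity 1. ∎

### 2.2 Nogoods for a Bound

**Definition 2.** A *nogood for the bound $v$* is a set $Z$ of terms with $u_0+\sum_{l_t\in Z}u_t\ge v$. It *rejects* $x$ if all its terms hold in $M_x$. Let $K(R,v)$ be the least number of such nogoods that together reject every input with $e(x)\ge v$. Let $K(R)$ be the maximum of $K(R,v)$ over the values $v$ attained by $e$.

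To connect this with solving, let $P_v$ be a program that chooses the input atoms freely subject to $e\ge v$. For unit weights, this is the binomial program of Bomanson and Janhunen. If $v$ is attained, it is the optimum of $P_v$. To prove optimality, a propagator for $e'<v$ must produce nogoods that reject all answer sets of $P_v\cup\Pi$. Hence every complete propagator call history, in their terminology, has length at least $K(R,v)$.

**Lemma 1.** *Every rewriting satisfies $K(R)\ge\operatorname{amb}(R)$.*

*Proof.* Suppose a nogood $Z$ for $v$ rejects an input $x$ with $e(x)=v$. The terms true in $M_x$ have total weight $v-u_0$, and their subset $Z$ has at least this weight. Since weights are positive, $Z$ is exactly the set of true terms. So distinct numerals of value $v$ need distinct nogoods. ∎

### 2.3 Negation and Monotonicity

Write $x^{i\to0}$ and $x^{i\to1}$ for $x$ with coordinate $i$ set to 0 and 1, respectively. This pair is an *edge* of weight $w_i$. The edge is *regular* if $R(x^{i\to0})\le R(x^{i\to1})$. Let $\mu_\theta$ be the distribution in which each input atom is true independently with probability $\theta$.

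**Definition 3.** Choose $i$ uniformly and $x$ from $\mu_\theta$. The *irregularity* $\iota(R)$ is the minimum, over $\theta\in[1/3,2/3]$, of the probability that the resulting edge is not regular.

The next lemma combines the classical argument of Markov (1958) with the Margulis–Russo derivative formula.

**Lemma 2.** *A rewriting with $r$ negated atoms has $\iota(R)\le3(2^r-1)/n$.*

*Proof.* List the negated atoms $q_1,\dots,q_r$ in nondecreasing order of level. Let $\tau(x)$ be the sum of $2^{r-j}$ over those $j$ with $q_j\in M_x$.

Take $x\le x'$, and suppose that $M_x$ and $M_{x'}$ agree on $q_1,\dots,q_{j-1}$. The rules whose heads have at most the level of $q_j$ negate only atoms among $q_1,\dots,q_{j-1}$. Their reducts with respect to $M_x$ and $M_{x'}$ therefore coincide. Least models grow when facts are added, so $q_j\in M_x$ implies $q_j\in M_{x'}$. It follows that $\tau(x)\le\tau(x')$.

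If $\tau(x)=\tau(x')$, then the entire reducts coincide, so $M_x\subseteq M_{x'}$. The negative terms also have equal truth values, and hence $R(x)\le R(x')$. Thus $\tau$ never decreases along an edge, and it increases by at least 1 along an irregular edge.

Differentiating the multilinear expansion of the expectation gives
$$\frac{d}{d\theta}\,\mathbb E_{\mu_\theta}\tau=\sum_{i=1}^n\mathbb E_{\mu_\theta}\bigl[\tau(x^{i\to1})-\tau(x^{i\to0})\bigr].$$
Since $0\le\tau\le2^r-1$, this derivative is at most $3(2^r-1)$ somewhere in $[1/3,2/3]$. Dividing by $n$ proves the claim. ∎

## 3 Ambiguity of Rewritings with Few Negations

In this section, we show that a short rewriting with small irregularity must be highly ambiguous on the following objectives.

**Definition 4.** Let $b=2^\beta$, where $\beta$ and $L$ are positive integers. The *floating-point objective* $E_{b,L}$ has a *class* $(k,a)$ for all $0\le k<L$ and $1\le a\le b$. This class consists of $b^2$ atoms of weight $a2^k$. In total there are $n=b^3L$ atoms.

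**Theorem 1.** *Let $R$ be a rewriting of $E_{b,L}$ with at most $m$ terms, where $m\ge b$ and $L\ge264\log m$. Suppose that*
$$\delta:=\frac{\log m}{\log b}\Bigl(\iota(R)+\frac1b\Bigr)\le2^{-32}.$$
*Then*
$$\log\operatorname{amb}(R)\ \ge\ \frac{L}{8448\log m}\,\log\frac1\delta .$$

The idea is to split the terms into light and heavy ones at each scale $2^k$. In units of $2^k$, the light terms contribute at most $mb$. On the other hand, almost any amount can be added to the objective value along regular edges in such a way that the light contribution strictly increases.

Suppose that this contribution were determined by the objective value and the much heavier terms. It would then be a function with a small range that increases on almost all pairs of arguments at many scales, which is impossible. So every window of $O(\log m)$ scales contributes entropy to the numeral, even when the objective value is known.

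For the rest of the section, fix $R$ as in the theorem and write $e=E_{b,L}$. Let $\mu=\mu_\theta$ attain the minimum in Definition 3. Entropies of functions of the input refer to $\mu$. Put
$$J=66\lceil\log m\rceil,\qquad \bar\epsilon=\iota(R)+2/b,\qquad \sigma=4J\bar\epsilon/\beta .$$
The assumptions give $2\beta\le J\le132\log m\le L/2$ and $\sigma\le1056\,\delta$.

### 3.1 Shifting the Objective Value

By a *coupling* we mean a pair $(X,X')$ of random inputs that both have distribution $\mu$.

**Lemma 3.** *There are numbers $\epsilon_c\ge0$, one for each class $c$ and with average $\bar\epsilon$, such that the following holds. For every sequence of classes $c_1,\dots,c_t$, there is a coupling in which, except with probability at most $\epsilon_{c_1}+\dots+\epsilon_{c_t}$, the input $X'$ is reached from $X$ by ascending $t$ regular edges that belong to these classes.*

*Proof.* Fix a class $c$. Choose $i$ uniformly from $c$ and $x$ from $\mu$, and let $\iota_c$ be the probability that the edge is irregular. The classes have equal size, so the average of $\iota_c$ is $\iota(R)$.

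Let $\xi$ count the true atoms in $c$. The distribution of $x^{i\to1}$ has density $\xi/(\theta b^2)$ with respect to $\mu$. By the Cauchy–Schwarz inequality, its distance from $\mu$ is
$$\frac12\,\mathbb E_\mu\Bigl|\frac{\xi}{\theta b^2}-1\Bigr|\le\frac1{2b}\sqrt{\frac{1-\theta}{\theta}}\le\frac1b .$$
The same bound holds for $x^{i\to0}$, with $\theta$ and $1-\theta$ interchanged.

Couple each endpoint optimally with a sample from $\mu$. This proves the case $t=1$ with $\epsilon_c=\iota_c+2/b$. For general $t$, concatenate these couplings into a Markov chain and apply the union bound. ∎

Call a term *heavy at scale $k$* if its weight exceeds $b2^k$, and *light* otherwise. Let $R_k(x)$ be the restriction of the numeral to the heavy terms, and define
$$A_k(x)=\Bigl\lfloor 2^{-k}\sum_{l_t\text{ light at scale }k}u_t\,R(x)_t\Bigr\rfloor\in\{0,\dots,mb\}.$$
The light sum equals $e(x)-u_0$ minus the heavy sum. Hence $A_k$ is a function of $R_k$ and $e$.

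Along a regular edge of weight $w$, terms only become true, and those that do have total weight $w$. Consequently:

1. No term of weight greater than $w$ changes.
2. No $A_k$ decreases.
3. If the edge belongs to the class $(k,a)$, then $A_k$ increases by exactly $a$.

For $0\le k<L-J$, let $Y_k=(R_{k+J},e)$. When working at scale $k$, we write $y+D=(\rho,v+D2^k)$ for a pair $y=(\rho,v)$ and an integer $D$. For $D\ge1$, let $f_k(D)$ be the least probability, over all couplings, that the following event fails:
$$Y_k(X')=Y_k(X)+D\quad\text{and}\quad A_k(X')>A_k(X).\tag{1}$$

**Lemma 4.** *Let $2\beta\le j\le J$. If $k\in\{0,\dots,L-J-1\}$ and $D\in\{1,\dots,2^j\}$ are uniform and independent, then $\mathbb E f_k(D)\le\sigma$.*

*Proof.* Write $j=i+\ell\beta$ with $0\le i<\beta$. Choose $a\in\{1,\dots,b\}$ and $a_0,\dots,a_{\ell-1}\in\{0,\dots,b-1\}$ uniformly and independently, and put
$$D^*=a+\sum_{t<\ell}a_t2^{i+t\beta}.$$
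The sum over $t$ is uniform on the multiples of $2^i$ in $[0,2^j)$. For each integer in $[b,2^j]$, exactly $b/2^i$ choices of $a$ leave such a multiple as the remainder. So $D^*$ equals that integer with probability $2^{-j}$. Since $0\le f_k\le1$, we get
$$\mathbb E f_k(D)\le\mathbb E f_k(D^*)+b/2^j\le\mathbb E f_k(D^*)+1/b .$$

Apply Lemma 3 to the class $(k,a)$, followed by the classes $(k+i+t\beta,a_t)$ with $a_t\neq0$. All their exponents are below $k+J$. If the coupling succeeds, then $e$ increases by $D^*2^k$. Moreover, $R_{k+J}$ is unchanged by property 1, and $A_k$ strictly increases by properties 2 and 3. Thus (1) holds for $D^*$.

Each of the at most $\ell+1$ steps uses any particular class with probability at most $1/(b(L-J))\le2/(bL)$. There are $bL$ classes, so each step contributes at most $2\bar\epsilon$ to the expected failure probability. Therefore
$$\mathbb E f_k(D)\le2(J/\beta+1)\bar\epsilon+1/b\le\sigma .$$
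The last step uses $J/\beta\ge2$ and $1/b\le\bar\epsilon$. ∎

### 3.2 From Low Entropy to an Increasing Function

In general, $A_k$ is not determined by $Y_k$, so we pass to its conditional quantiles. Let $\pi_k$ be the distribution of $Y_k$. For $p\in(0,1)$, define
$$Q_k(y,p)=\max\{\alpha\in\mathbb Z:\Pr[A_k\ge\alpha\mid Y_k=y]\ge p\},$$
and put $Q_k(y,p)=0$ if $\pi_k(y)=0$. All values of $Q_k$ lie in $\{0,\dots,mb\}$.

**Lemma 5.** *Fix $k$, an integer $D\ge1$, and $\eta\in(0,1)$. Draw $y$ from $\pi_k$ and, independently, $p$ uniformly from $(0,1)$. Then*
$$\Pr\bigl[Q_k(y+D,p)\le Q_k(y,p)\bigr]\le\frac{2f_k(D)}{\eta^2}+2\eta+\frac{H(A_k\mid Y_k)}{\log(1/\eta)} .$$

*Proof.* We drop the subscript $k$ and put $\gamma=\eta^2$. Take an optimal coupling for (1). Let $\kappa(y)$ be the probability that (1) holds and $Y(X)=y$. Then
$$\kappa(y)\le\min\{\pi(y),\pi(y+D)\},\qquad\sum_y\kappa(y)=1-f(D).$$

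Call $y$ *reliable* if $\kappa(y)\ge(1-\gamma)\max\{\pi(y),\pi(y+D)\}$. Every other $y$ satisfies
$$\gamma\,\pi(y)\le\bigl(\pi(y)-\kappa(y)\bigr)+\bigl(\pi(y+D)-\kappa(y)\bigr).$$
The right side is nonnegative for all $y$ and sums to $2f(D)$. Hence $y$ is unreliable with probability at most $2f(D)/\gamma$.

Let $y$ be reliable with $\pi(y)>0$. By (1), for every integer $\alpha$,
$$\Pr[A\ge\alpha+1,\ Y=y+D]\ \ge\ \Pr[A\ge\alpha,\ Y=y]-\gamma\,\pi(y).$$
Reliability also gives $\pi(y)\ge(1-\gamma)\pi(y+D)>0$. Dividing by $\pi(y+D)$, we obtain
$$\Pr[A\ge\alpha+1\mid Y=y+D]\ \ge\ \Pr[A\ge\alpha\mid Y=y]-2\gamma ,$$
where the inequality is trivial if its right side is negative. Therefore $Q(y+D,p)>Q(y,p+2\gamma)$ whenever $p+2\gamma<1$.

The function $Q(y,\cdot)$ equals $\alpha$ on an interval of length $p_\alpha=\Pr[A=\alpha\mid Y=y]$. The event in the lemma can thus occur only if $p$ lies within $2\gamma$ of the right end of its interval. This has probability at most $\sum_\alpha\min\{2\gamma,p_\alpha\}$.

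Fewer than $1/\eta$ values have $p_\alpha>\eta$, and they contribute at most $2\gamma/\eta=2\eta$. The remaining values have total probability at most $H(A\mid Y=y)/\log(1/\eta)$. Averaging over $y$ completes the proof. ∎

### 3.3 A Bounded Function Cannot Increase at Every Scale

Define a random pair $U<U'$ in $\{1,\dots,2^J\}$ as follows. Put $S=64\lceil\log m\rceil$, and choose $j$ uniformly from $\{J-S+1,\dots,J\}$. Divide $\{1,\dots,2^J\}$ into consecutive blocks of length $2^j$ and choose one uniformly. Finally, choose $U$ and $U'$ uniformly and independently from its lower and upper half.

The following lemma is a standard type of entropy increment argument (see Section 5).

**Lemma 6.** *Every function $\phi:\{1,\dots,2^J\}\to\{0,\dots,mb\}$ satisfies $\Pr[\phi(U')\le\phi(U)]\ge1/4$.*

*Proof.* In this proof, entropy is measured with natural logarithms. Let $h_j$ be the average, over blocks of length $2^j$, of the entropy of $\phi$ at a uniform point of the block. Then $0\le h_j\le\ln(m^2+1)\le2\log m$.

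For a given block, let $\nu$ and $\nu'$ be the distributions of $\phi$ on its halves. Let $\bar\nu$ be their mean and $\Delta$ their distance. Pinsker's inequality gives
$$H(\bar\nu)-\frac{H(\nu)+H(\nu')}2=\frac{\mathrm{KL}(\nu\,\|\,\bar\nu)+\mathrm{KL}(\nu'\,\|\,\bar\nu)}2\ge\frac{\Delta^2}2 .$$
The left side averages to $h_j-h_{j-1}$ over the blocks of length $2^j$. Averaging over $j$ and telescoping yields $\mathbb E\Delta^2\le4\log m/S\le1/16$. Hence $\mathbb E\Delta\le1/4$.

Two independent samples from $\nu$ are strictly increasing with probability at most $1/2$. Drawing the second from $\nu'$ changes this probability by at most $\Delta$. So $\Pr[\phi(U')>\phi(U)]\le3/4$. ∎

We can now combine the lemmas.

*Proof of Theorem 1.* Choose $k$ uniformly from $\{0,\dots,L-J-1\}$, independently of $(U,U')$. Given $j$, each value of $U$ has probability at most $2/2^J$. Also, $U'-U$ lies in $\{1,\dots,2^j\}$, and each of its values has probability at most $2/2^j$. Since $j>J-S\ge2\beta$, Lemma 4 gives
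$$\mathbb E f_k(U)\le2\sigma,\qquad\mathbb E f_k(U'-U)\le2\sigma.\tag{2}$$

Draw $y$ from $\pi_k$ and $p$ uniformly from $(0,1)$. Lemma 6, applied to $\phi(u)=Q_k(y+u,p)$ for each $k$, $y$, and $p$, shows that
$$\Pr\bigl[Q_k(y+U',p)\le Q_k(y+U,p)\bigr]\ge1/4 .\tag{3}$$

For fixed $k$, $U$, and $U'$, the distribution of $y+U$ is within distance $f_k(U)$ of $\pi_k$, by (1). We may therefore bound the left side of (3) by Lemma 5 with $D=U'-U$, at an additional cost of $f_k(U)$. Together with (2), this gives
$$\frac14\le2\sigma+\frac{4\sigma}{\eta^2}+2\eta+\frac{\mathbb E_k\,H(A_k\mid Y_k)}{\log(1/\eta)} .$$
Take $\eta=\delta^{1/4}$. As $\sigma\le1056\,\delta$ and $\delta\le2^{-32}$, the first three summands total at most $6336\,\delta^{1/2}+2\delta^{1/4}<1/8$. Hence
$$\mathbb E_k\,H(A_k\mid Y_k)\ge\frac1{32}\log\frac1\delta .\tag{4}$$

It remains to add up the scales. Let $G_k=H(R_k\mid e)$, so that $0\le G_k\le\log\operatorname{amb}(R)$. Recall that $A_k$ is a function of $R_k$ and $e$, and that $R_{k+J}$ is a function of $R_k$. The chain rule gives
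$$H(A_k\mid Y_k)\le H(R_k\mid R_{k+J},e)=G_k-G_{k+J}.$$
The sum of the right side over $0\le k<L-J$ is at most $G_0+\dots+G_{J-1}$. By (4),
$$J\log\operatorname{amb}(R)\ge\frac{L-J}{32}\log\frac1\delta .$$
The theorem follows from $L-J\ge L/2$ and $J\le132\log m$. ∎

## 4 Application to Optimization Rewriting

In this section, we construct rewritings that match Theorem 1, derive the trade-off, and discuss its consequences for negation-free designs.

### 4.1 Rewriting with Delayed Carries

We use the following theorem of Markov (1958) and Fischer (1975). For every $N$, there is a circuit over AND, OR, and NOT that outputs the complements of its $N$ inputs, has size polynomial in $N$, and has at most $\lceil\log(N+1)\rceil$ NOT gates. A circuit translates gate by gate into a stratified program with at most one negated atom per NOT gate.

Our construction starts from the digit-wise sorters of Eén and Sörensson (2006). We let each digit hold back its carries until $T$ of them have accumulated. A larger $T$ leaves fewer carry bits to complement, but it makes the number system more ambiguous.

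**Theorem 2.** *Let $e$ be any objective, and let $B\ge2$, $T\ge1$, $h\ge1$, and $r\ge0$ be integers with $B^h>\sum_iw_i$. Let $\Sigma$ be the sum of all base-$B$ digits of all the weights, and suppose that $\Sigma<2^r(B-1)T$. Then $e$ has a rewriting $R$ with fewer than $hBT$ terms, at most $r$ negated atoms, and*
$$K(R)\le h(2T-1)^{h-1}.$$
*Its program has size polynomial in $n$, $h$, $B$, and $T$.*

*Proof.* Write $w_i=\sum_{j<h}w_{ij}B^j$ in base $B$. Put $c_{-1}=0$, and for $0\le j<h$ define
$$S_j=\sum_iw_{ij}x_i+Tc_{j-1},\qquad c_j=\Bigl\lfloor\frac{S_j}{BT}\Bigr\rfloor,\qquad z_j=S_j-BTc_j .$$
Then $0\le z_j<BT$ and $\sum_jB^jz_j=e(x)-B^hTc_{h-1}$. Since $e(x)<B^h$, we have $c_{h-1}=0$. The required expression is therefore
$$e'=\sum_{j<h}\ \sum_{1\le t<BT}B^j\,[z_j\ge t],$$
where $[\cdot]$ denotes an atom that is true exactly when the enclosed condition holds.

*Negated atoms.* Each $S_j$ and $c_j$ is a nondecreasing function of $x$. Let $\bar c_j$ be the value of $c_j$ at the all-true input, and put $N=\sum_j\bar c_j$. Summing the definitions at that input gives
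$$0\le\sum_jz_j=\Sigma-(B-1)TN .$$
Hence $N<2^r$.

Sort $w_{ij}$ copies of each $x_i$ together with $T$ copies of each unary bit of $c_{j-1}$. This takes a sorting network on at most $\Sigma+TN\le2\Sigma\le2nhB$ wires. Its outputs are the atoms $[S_j\ge t]$, which include $[c_j\ge c]=[S_j\ge cBT]$. No negation has been used so far.

Now apply a single Markov–Fischer circuit to the $N$ atoms $[c_j\ge c]$ with $0\le j<h$ and $1\le c\le\bar c_j$. It has at most $r$ NOT gates. The terms are obtained from its outputs by
$$[z_j\ge t]=\bigvee_{c=0}^{\bar c_j}\bigl([S_j\ge cBT+t]\wedge\neg[c_j\ge c+1]\bigr),$$
where conditions beyond the range of $S_j$ or $c_j$ are replaced by constants.

*Nogoods.* For the bound $v=0$, the empty nogood suffices. Let $v>0$. A *prefix* is a sequence $(t_{h-1},\dots,t_j)$ of digits from $\{0,\dots,BT-1\}$, and its value is $V=\sum_{i\ge j}B^it_i$. Call it *open* if $V<v$ and some completion to $h$ digits has value at least $v$. Initial segments of open prefixes are open, and no sequence of $h$ digits is open.

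The digits below position $j$ contribute at most
$$\frac{BT-1}{B-1}\,(B^j-1)<(2T-1)B^j .$$
So the value of an open prefix is a multiple of $B^j$ lying strictly between $v-(2T-1)B^j$ and $v$. Each prefix thus has at most $2T-1$ open extensions by one digit. In total, there are at most $h(2T-1)^{h-1}$ open prefixes.

For each open prefix, let $t_{j-1}$ be the least next digit that raises its value to at least $v$, if such a digit exists. Form the set of all terms $[z_i\ge t]$ with $i\ge j-1$ and $1\le t\le t_i$. Its weight is at least $v$, so it is a nogood.

If $e(x)\ge v$, take the longest prefix of $(z_{h-1},\dots,z_0)$ whose value is below $v$. This prefix is open, its nogood exists, and that nogood rejects $x$. ∎

For $T=1$, the construction is ordinary base-$B$ notation and needs at most $h$ nogoods. The next proposition limits any further improvement, however much negation is used. Its proof is the standard triangular criterion for linear independence.

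**Proposition 1.** *If $e$ attains $V$ distinct values, then every rewriting $R$ of $e$ with $m$ terms satisfies $(m+1)^{K(R)}\ge V$.*

*Proof.* Let $v_1<\dots<v_V$ be the values, and choose a numeral $\rho_i$ of each value $v_i$. For $i<V$, take an optimal family of nogoods for the bound $v_{i+1}$, and define
$$F_i(y)=\prod_Z\ \sum_{l_t\in Z}(1-y_t),$$
where $Z$ ranges over that family. Put $F_V=1$.

Then $F_i(\rho_j)=0$ for $j>i$, because some nogood in the family rejects $\rho_j$. Also $F_i(\rho_i)\ne0$, because no nogood for $v_{i+1}$ rejects a numeral of smaller value. So the $F_i$ are linearly independent. They have degree at most $K(R)$, and the polynomials of at most that degree in $m$ variables form a space of dimension at most $(m+1)^{K(R)}$. ∎

In particular, the ideal of one nogood per bound requires $m\ge V-1$, which is the length of unary notation.

### 4.2 The Trade-off

Fix an integer $s\ge1$. For $b=2^\beta$, let $L=b^s$, so that $E_{b,L}$ has $n=b^{s+3}$ atoms. Let $K^*(m,r)$ be the minimum of $K(R)$ over its rewritings with at most $m$ terms and at most $r$ negated atoms.

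**Theorem 3.** *There is a constant $C$ such that the following holds for all sufficiently large $b$. Let $n^4\le m\le2^{\sqrt b}$, and put*
$$d=\frac{L}{\log m},\qquad r^*=\log\frac{n\log n}{\log m}.$$

1. *If $0\le r\le r^*-C$, then $K^*(m,r)=2^{\Theta(d\,(r^*-r))}$.*
2. *If $r\ge r^*+4$, then $K^*(m,r)=\Theta(d)$.*

*All constants depend only on $s$. The upper bounds are attained by programs of size polynomial in $m$.*

*Proof.* Write $g=r^*-r$. Note that $d\ge\sqrt b$ and $g\le\log n=(s+3)\beta$.

*Lower bounds.* For large $b$, we have $L\ge b\ge264\log m$. By Lemma 2, the parameter of Theorem 1 satisfies
$$\delta\le\frac{\log m}{\beta}\Bigl(\frac1b+\frac{3\cdot2^r}{n}\Bigr)\le b^{-1/2}+3(s+3)2^{-g}\le(3s+10)\,2^{-g/(2s+6)} .$$
If $C$ is large enough, then $g\ge C$ implies $\delta\le2^{-32}$ and $\log(1/\delta)\ge g/(4s+12)$. Theorem 1 and Lemma 1 now give $\log K^*(m,r)=\Omega(dg)$.

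The classes $(k,1)$ already produce $2^L$ distinct objective values. So Proposition 1 gives $K^*(m,r)\ge L/\log(m+1)=\Omega(d)$ for every $r$.

*Upper bounds.* Let $\lambda=\lfloor\frac12\log m\rfloor$ and $B=2^\lambda$. Then $\beta\le\lambda\le L$ and $\lambda\ge\frac13\log m$. The total weight is below $b^42^L$, so we may take $h=\lceil(L+4\beta)/\lambda\rceil\le3d+5$.

We next bound the digit sum $\Sigma$. The weight $a2^k$ has the same base-$B$ digit sum as $a2^i$, where $i=k\bmod\lambda$. For $i<\lambda-\beta$, this digit sum is at most $2^{\beta+i}$, and these bounds total less than $B$. For each of the other $\beta$ residues, $a2^i$ has at most two digits, whose sum is below $2B$.

Thus, for fixed $a$, any $\lambda$ consecutive exponents contribute at most $3\beta B$ per copy. It follows that $\Sigma\le b^3\lceil L/\lambda\rceil\cdot3\beta B\le6n\beta B/\lambda$. Using $\beta\le\frac14\log n$, we obtain
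$$\frac{\Sigma}{B-1}\le\frac{12n\beta}{\lambda}\le9\cdot2^{r^*}.$$

Choose $T=\lfloor9\cdot2^g\rfloor+1$. Then $\Sigma<2^r(B-1)T$, so Theorem 2 applies. Since $2^{r^*}\le n/4$, we have $T\le3n$. For large $b$, it follows that $hT\le n^2\le\sqrt m$, and hence $hBT\le m$.

In case 1, Theorem 2 gives $\log K(R)\le\log h+h\log(2T)=O(dg)$. In case 2, we have $T=1$, and so $K(R)\le h=O(d)$. ∎

For $m=n^c$ with fixed $c\ge4$, we have $r^*=\log n-\log c$ and $d=L/(c\log n)$. Substituting these values gives the table in Section 1, with constants depending on $c$ and $s$. Choosing $s$ with $3/(s+3)\le\varepsilon$ gives $L\ge n^{1-\varepsilon}$.

### 4.3 Consequences for Negation-Free Designs

The case $r=0$ covers weight propagation over comparator networks of polynomial size. It also covers every extension of that technique that keeps the rules negation-free and puts positive weights on polynomially many atoms. Each such rewriting of $E_{b,b^s}$ leaves a program $P_v$ whose optimality proof takes $2^{\Omega(L)}$ propagator calls.

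The same barrier follows from a semantic condition. With the original objective, making the atoms of $x$ true violates the constraint $e<e(x)$ at once, before any other atom is assigned. For the rewritten objective to show this violation by forward propagation, enough terms must be implied by those atoms alone.

**Definition 5.** A rewriting is *conflict preserving* if, for every input $x$, the terms that hold in $M_{x'}$ for all $x'\ge x$ form a nogood for the bound $e(x)$.

**Corollary 1.** *In the setting of Theorem 3, every conflict preserving rewriting with at most $m$ terms has $K(R)\ge n^{\Omega(d)}$, regardless of its number of negated atoms.*

*Proof.* The nogood in Definition 5 rejects $x$. As in Lemma 1, it therefore consists of all terms true in $M_x$. Hence $R(x)\le R(x')$ whenever $x\le x'$, and $\iota(R)=0$. Theorem 1 applies with $\delta\le b^{-1/2}$, and Lemma 1 completes the proof. ∎

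## 5 Related Work

The closest earlier work is that of Bomanson and Janhunen (2020), from which we take the propagator model and the view of objectives as number systems. Their analysis builds on examples of Abío et al. (2013) and compares two specific representations of a unit-weight objective. Sebastiani and Trentin (2017) identify a similar blow-up in optimization modulo theories and attach a sorting network to each group of equal weights. We are not aware of an earlier exponential lower bound on nogoods that covers all negation-free rewritings with polynomially many terms.

Sorters linked by carries were used for pseudo-Boolean constraints by Eén and Sörensson (2006). Bomanson et al. (2016) apply digit-wise designs to ASP objectives, and Abío et al. (2020) give sorter-based encodings of objectives that can be reused as the bound changes. Limiting carries through redundant digits is a classical idea in computer arithmetic (Avizienis 1961). Theorem 2 combines these ideas with the Markov–Fischer circuit.

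Bailleux (2010) points out that binary counters are not monotone and can therefore hide conflicts from unit propagation. Bessiere et al. (2009) derive lower bounds on clausal encodings from lower bounds on monotone circuits. That approach cannot yield our result from the complexity of individual bounds, because every threshold function with positive weights has a monotone circuit of polynomial size (Beimel and Weinreb 2006). Theorem 1 instead uses the requirement that one weighted sum represent all values.

In circuit complexity, Jukna (2004) gives a multi-output function for which polynomial size requires $\log n-O(\log\log n)$ negations. Guo et al. (2015) show that pseudorandom functions and good error-correcting codes require $\log n-O(1)$ negations. Blais et al. (2015) bound the total influence of circuits with few negations, which is close in spirit to Lemma 2.

Arguments over dyadic scales like that of Lemma 6 appear in the work of Drucker (2013) and in the local repetition lemma of Feige et al. (2017). The method of Proposition 1 is described by Babai and Frankl (1992).

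## 6 Conclusion

We have studied stratified rewritings that are correct on all inputs and independent of the bound. On floating-point objectives, those with polynomially many terms need exponentially many nogoods until they negate $\log n-O(1)$ atoms. Sorting networks with delayed carries match this lower bound up to a constant factor in the exponent. The reduction to polynomially many nogoods that comparator networks achieve for unit weights therefore cannot be extended to arbitrary weights by any negation-free design of polynomial size.

The results are asymptotic, and the constants in Theorem 1 are too large to predict performance on present benchmarks. Theorem 3 also leaves open a window of constant width around $r^*$. Further questions concern rewritings that are revised as the bound changes, or that are correct only on the answer sets of a given program.
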